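# Sharp gain thresholds for finite-time consensus of parabolic multi-agent systems with unequal diffusion coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Li and Huang designed finite-time consensus (FTC) and fixed-time consensus (FXC) controllers for disturbed heat equations on an interval that share one diffusion coefficient. We ask what happens when the coefficients differ, on a connected undirected graph or a strongly connected detail-balanced graph. Their controllers, with exponent $\alpha\in(0,1)$, then achieve FTC for a suitable sign gain if and only if $\alpha<1/2$, and they never achieve FXC. More generally, let a link with $L^2$ disagreement $r$ exert a force of size $g(r)$, together with a sufficiently strong sign term. For measurable disturbances bounded in $L^2$, the threshold for FTC of all Filippov solutions is $g(r)\sim\gamma_*\sqrt{\log(1/r)}$ as $r\to0$, where $\gamma_*$ is given by an explicit cut formula. If the link signals are bounded by $U$, the best worst-case asymptotic disagreement is $\exp(-(1+o(1))U^2/\gamma_*^2)$ as $U\to\infty$. Finally, a singular gain that also uses the norms of the states restores FXC.

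## 1 Introduction

Consensus control of multi-agent systems (MASs) aims to make the states of all agents agree through local interaction. When the states are temperature profiles or population densities, the agents are described by parabolic partial differential equations (PDEs). Pilloni et al. [2] obtained asymptotic consensus of identical heat equations by boundary control. Bi et al. [3] recently proved input-to-state estimates for synchronization under several kinds of disturbance, again with a common diffusion coefficient. Deutscher [4] allowed heterogeneous parabolic agents, with asymptotic regulation of outputs as the goal.

Exact agreement of the whole profiles in finite time was obtained by Wang, Li and Huang [1]. For agents $y_{i,t}=ky_{i,xx}+u_i+d_i$ with bounded continuous disturbances, they proved FTC under the controller
$$u_i=-\sum_j a_{ij}\Big(\|y_i-y_j\|_{L^2}^{2\alpha-2}(y_i-y_j)+\sigma\,\mathrm{sign}(y_i-y_j)\Big)$$
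for every $0<\alpha<1$ and large $\sigma$. Adding a superlinear term gave FXC. Their motivating example is a food web whose agents are species. Different species disperse at different rates, so it is natural to ask: *does exact consensus survive when the diffusion coefficients differ, and how much gain does it require?*

For heterogeneous ordinary differential equations, a strongly coupled network follows an averaged, or blended, equation [5]. The mismatch is bounded along bounded trajectories, and a sufficiently strong sign coupling removes it [6]. Sliding-mode methods extend to the heat equation [7] and to Hilbert spaces. In particular, Labbadi, Roman and Chitour [8] proved fixed-time convergence to a subspace when the transverse drift is either cancelled by feedforward or bounded in terms of the distance to the subspace.

These results do not answer our question. The mismatch here is $(k_i-\bar k)y^*_{xx}$, where $\bar k$ is the mean coefficient and $y^*$ is the mean profile. It is invisible in the relative states. Moreover, a bounded disturbance does not keep it bounded, because maximal regularity fails in the supremum norm in time [9, 10].

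The contributions of this paper are as follows. All of them concern unequal coefficients on a strongly connected, detail-balanced graph.

(1) We determine how fast the link gain must grow near agreement. For measurable disturbances of $L^2$ norm at most $D$, the critical gain is $\gamma_*\sqrt{\log(1/r)}$, where, on an undirected graph,
$$\gamma_*=\frac{D}{2\bar k}\ \max_{S}\frac{\big|\sum_{i\in S}(k_i-\bar k)\big|}{\sum_{i\in S,\,j\notin S}a_{ij}}.$$
With a larger constant and large $\sigma$, every solution settles in finite time. With a smaller constant, some solution never settles, whatever $\sigma$ is. For the continuous disturbances of [1], any positive constant suffices, while gains $o(\sqrt{\log(1/r)})$ fail. In particular, for $\alpha\ge1/2$ an arbitrarily small continuous disturbance prevents every solution from settling.

(2) For link signals bounded by $U$, we show that the optimal worst-case accuracy is $\exp(-(1+o(1))U^2/\gamma_*^2)$. The lower bound holds for all antisymmetric link signals, even if they are chosen with knowledge of the future disturbance.

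(3) We show that no gain depending only on the size of the disagreement gives FXC. We then recover FXC with a singular gain that also depends on the norms of the two neighboring states.

The main new device is a virtual agent that tracks the network mean through a weak sliding-mode input. It gives a Lyapunov function in which diffusion is still dissipative, with an arbitrarily small loss in the constant.

Section 2 collects the lemmas, formulates the problem and proves existence of solutions. Section 3 contains the main results. Section 4 gives two examples, and Section 5 concludes.

*Notations.* Let $H=L^2(0,L)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Let $\mathcal A=-\partial_{xx}$ with domain $H^2\cap H_0^1$. Its eigenvalues are $\lambda_n=(n\pi/L)^2$, with eigenfunctions $\phi_n=\sqrt{2/L}\sin(n\pi x/L)$. We write $P_\Lambda$ for the projection onto the modes with $\lambda_n\le\Lambda$. The space $X$ consists of the functions that lie in $H^1(0,T;H)\cap L^2(0,T;H^2\cap H^1_0)$ for every $T$; they are continuous with values in $H_0^1$. The letters $c,C$ denote positive constants that may change from line to line.

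## 2 Preliminaries

### 2.1 Graph theory

Let $G$ have nodes $1,\dots,N$ and weights $a_{ij}\ge0$. The following assumption holds throughout.

**Assumption.** The coefficients $k_1,\dots,k_N>0$ are not all equal. The graph $G$ is strongly connected and detail-balanced: there are $\omega_i>0$ with $\sum_i\omega_i=1$ such that $b_{ij}:=\omega_ia_{ij}$ is symmetric.

Connected undirected graphs are included, with $\omega_i=1/N$. Put
$$\bar k=\sum_i\omega_ik_i,\qquad \kappa_i=\omega_i(k_i-\bar k),\qquad \|w\|_\omega^2=\sum_i\omega_i\|w_i\|^2 .$$
For a nonempty proper set $S$ of nodes, let $\omega(S)$ and $\kappa(S)$ be the sums over $S$, and let $b(S)=\sum_{i\in S,j\notin S}b_{ij}$. Define
$$\chi=\max_S\frac{|\kappa(S)|}{b(S)}>0 .$$

If $f_{ij}=-f_{ji}\in H$ and $u_i=-\sum_ja_{ij}f_{ij}$, then
$$\sum_i\omega_i\langle u_i,w_i\rangle=-\sum_{i<j}b_{ij}\langle f_{ij},w_i-w_j\rangle,\qquad \sum_{i\in S}\omega_iu_i=-\sum_{i\in S,\,j\notin S}b_{ij}f_{ij}.\tag{1}$$
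Conversely, suppose that $S$ induces a connected subgraph and $\sum_{i\in S}\omega_ih_i=0$. Then $h_i=-\sum_{j\in S}a_{ij}f_{ij}$ for some antisymmetric $f$, as one sees by removing the leaves of a spanning tree one at a time. We say that $h$ can be *routed* inside $S$.

### 2.2 Critical Lemmas

The first lemma is the familiar duality between cuts and total variation on a graph; see [11] for its use in consensus.

**Lemma 2.1.** For all $w\in H^N$,
$$\Big\|\sum_i\kappa_iw_i\Big\|\le\chi\sum_{i<j}b_{ij}\|w_i-w_j\|.$$
Moreover, $\chi$ is attained at a set $S$ such that both $S$ and $S^c$ induce connected subgraphs.

**Proof.** Pairing with a unit vector reduces the inequality to real $w_i$. Let $S_s=\{i:w_i>s\}$. Since $\sum_i\kappa_i=0$, we have $\sum_i\kappa_iw_i=\int\kappa(S_s)\,ds$. Also $\sum_{i<j}b_{ij}|w_i-w_j|=\int b(S_s)\,ds$, and the inequality follows.

Choose a maximizer $S$ with the least $b(S)$. If $S$ split into two parts with no link between them, both parts would be maximizers with smaller $b$. The same argument applies to $S^c$. ∎

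**Lemma 2.2** ([12, Theorem 3.6], applied to $\frac k2\|\mu_x\|^2+\eta\|\mu\|$)**.** Let $k>0$, $\eta\ge0$, $\mu^0\in H_0^1$ and $h\in L^2_{\rm loc}([0,\infty);H)$. There are $\mu\in X$ with $\mu(0)=\mu^0$ and a measurable $q$ such that, for almost every $t$,
$$\mu_t+k\mathcal A\mu+q=h,\qquad \|q\|\le\eta,\qquad\langle q,\mu\rangle=\eta\|\mu\|.$$

The next lemma is a logarithmic estimate of Brezis–Gallouet type [13]. The use of square functions for such bounds is known; compare [14]. We give the proof because the leading constant matters.

**Lemma 2.3.** Let $z\in X$ solve $z_t+\bar k\mathcal Az=h$ with $z(0)=0$ and $\|h(t)\|\le\Theta$. For $\Lambda\ge\lambda_1$, $0\le\nu\le\bar k\lambda_1/2$ and $t\ge0$,
$$\|P_\Lambda\mathcal Az(t)\|\le\frac{\Theta}{2\bar k}\Big(\sqrt{\log(\Lambda/\lambda_1)}+4\Big),\qquad\|(I-P_\Lambda)\mathcal A^{1/2}z(t)\|\le\frac{2\Theta}{\bar k\sqrt\Lambda},\tag{2}$$
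$$\int_0^te^{\nu s}\|\mathcal Az\|^2ds\le\frac{2\Theta^2}{\bar k^2}\int_0^te^{\nu s}ds.\tag{3}$$

**Proof.** Let $\psi=P_\Lambda\psi$ be a unit vector. Duhamel's formula gives
$$|\langle z(t),\mathcal A\psi\rangle|\le\frac\Theta{\bar k}\int_0^\infty\|\mathcal Ae^{-s\mathcal A}\psi\|\,ds.$$
The intervals $(0,1/\Lambda)$ and $(1/\lambda_1,\infty)$ contribute at most $1$ each to the integral. Since $\int_0^\infty s\|\mathcal Ae^{-s\mathcal A}\psi\|^2ds=1/4$, the Cauchy–Schwarz inequality bounds the rest by $\frac12\sqrt{\log(\Lambda/\lambda_1)}$. This proves the first bound in (2). The second follows by integrating
$$\sup_{\lambda>\Lambda}\sqrt\lambda\, e^{-s\lambda}\le(es)^{-1/2}e^{-s\Lambda/2}.$$

Testing the equation with $\mathcal Az$ gives $\frac d{dt}\|z_x\|^2+\bar k\|\mathcal Az\|^2\le\Theta^2/\bar k$. Since $\frac{\bar k}2\|\mathcal Az\|^2\ge\nu\|z_x\|^2$, multiplying by $e^{\nu t}$ and integrating yields (3). ∎

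We call a bounded measurable $d:[0,\infty)\to H$ a *pulse train* if it is $1$-periodic and vanishes on $[0,\frac12]$. For such $d$, put
$$\zeta=\int_0^{1/2}e^{-\bar ks\mathcal A}d(1-s)\,ds,\qquad M_t=P_{1/t}\,\mathcal A\,e^{-k_{\max}t\mathcal A}.$$

**Lemma 2.4.**

(i) For each $D>0$ there is a pulse train $d^\sharp$ with $\|d^\sharp(t)\|\le D$ and
$$\liminf_{t\downarrow0}\frac{\|M_t\zeta\|}{\sqrt{\log(1/t)}}\ge\frac D{2\bar k}.$$

(ii) Let $d_{\max}>0$, and let $\varphi:(0,1]\to(0,\infty)$ satisfy $\varphi(t)=o(\sqrt{\log(1/t)})$ as $t\downarrow0$. There is a pulse train, continuous in $(x,t)$ and with $|d|\le d_{\max}$, such that $\|M_t\zeta\|/\varphi(t)\to\infty$.

(iii) If $d$ is a pulse train and $z_t+\bar k\mathcal Az=d$ on $[T,\infty)$, then $\|M_tz(n)\|\ge\|M_t\zeta\|-C$ for all $t>0$ and all large integers $n$. The constant does not depend on $z$ or $T$.

**Proof.** (i) For $0<s<\frac12$ define
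$$\psi(s)=\sum_{n\ge1}n^{-1/2}\,\bar ks\lambda_ne^{-\bar ks\lambda_n}\phi_n,\qquad d^\sharp(1-s)=D\frac{\psi(s)}{\|\psi(s)\|}.$$
With $\ell=\sqrt{\bar ks\lambda_1}$ we have, as $s\downarrow0$,
$$\|\psi(s)\|^2=\ell\sum_n(n\ell)^3e^{-2(n\ell)^2}\to\int_0^\infty x^3e^{-2x^2}dx=\frac18 .$$
The substitution $\theta=\bar ks\lambda_n$ and Fatou's lemma give
$$\liminf_{n\to\infty}\sqrt n\,\lambda_n\langle\zeta,\phi_n\rangle\ge\frac{\sqrt8D}{\bar k}\int_0^\infty\theta e^{-2\theta}d\theta=\frac D{\sqrt2\,\bar k}.$$
The claim follows because $\sum_{\lambda_n\le1/t}n^{-1}e^{-2k_{\max}t\lambda_n}=\frac12\log(1/t)+O(1)$.

(ii) Let $I_j=\{t\le1:4^{-j-1}<\lambda_1t\le4^{-j}\}$ and $e_J=\sup_{j\ge J}\sup_{t\in I_j}\varphi(t)/\sqrt j$. Then $e_J\downarrow0$. Put $\varepsilon_j=\min\{d_{\max},\sqrt{e_j}\}$. Take a continuous $\vartheta\not\equiv0$, supported in $[1,2]$, with $0\le\vartheta\le1$, and set
$$d(x,1-s)=\sum_{j\ge1}\varepsilon_j\,\vartheta(4^js)\sin(2^j\pi x/L),\qquad0\le s\le1 .$$
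The terms have disjoint supports in $s$ and $\varepsilon_j\to0$. Hence $d$ is a continuous pulse train with $|d|\le d_{\max}$.

By scaling, $\lambda_{2^j}\langle\zeta,\phi_{2^j}\rangle=c\,\varepsilon_j$ with $c$ independent of $j$. For $t\in I_J$ we therefore have $\|M_t\zeta\|\ge c\,\varepsilon_J\sqrt J$, while $\varphi(t)\le e_J\sqrt J$. Finally, $\varepsilon_J/e_J\to\infty$.

(iii) We have $z(n)-\zeta=e^{-\bar k\mathcal A}z(n-1)$ and $\limsup_n\|z(n)\|\le\sup_t\|d(t)\|/(\bar k\lambda_1)$. Thus $\|\mathcal A(z(n)-\zeta)\|\le C$ for large $n$. ∎

### 2.3 Problem Formulation

We consider the MASs
$$y_{i,t}=k_iy_{i,xx}+u_i+d_i,\qquad y_i(0,t)=y_i(L,t)=0,\qquad y_i(\cdot,0)=y_i^0\in H_0^1,\tag{4}$$
with two classes of disturbances:

- $\mathcal D_m$: each $d_i$ is measurable and $\|d_i(t)\|\le D$, where $D>0$.
- $\mathcal D_c$, the class used in [1]: each $d_i$ is continuous in $(x,t)$ and $|d_i|\le d_{\max}$, where $d_{\max}>0$. In this case we put $D=\sqrt L\,d_{\max}$.

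With $\xi_{ij}=y_i-y_j$ and $\sigma\ge0$, the controller is
$$u_i=-\sum_ja_{ij}f_{ij},\qquad f_{ij}=g(\|\xi_{ij}\|)\frac{\xi_{ij}}{\|\xi_{ij}\|}+\sigma\,\mathrm{sign}(\xi_{ij}).\tag{5}$$
Here $g:(0,\infty)\to(0,\infty)$ is locally Lipschitz and $\int_0^1g<\infty$. The FTC and FXC controllers of [1] correspond to
$$g(r)=r^{2\alpha-1}\qquad\text{and}\qquad g(r)=r^{2\alpha-1}+r^{2\beta-1},\qquad0<\alpha<1<\beta.\tag{6}$$
Define $g_0=\limsup_{r\downarrow0}g(r)$ and
$$\gamma_-=\liminf_{r\downarrow0}\frac{g(r)}{\sqrt{\log(1/r)}},\qquad\gamma_+=\limsup_{r\downarrow0}\frac{g(r)}{\sqrt{\log(1/r)}},\qquad\gamma_*=\frac{\chi D}{2\bar k}.$$

We interpret (5) in the sense of Filippov, link by link. Park, Poyato and Soler [15] use the corresponding convention for oscillators with bounded or unbounded singular couplings. For $\xi\ne0$ let $F(\xi)=\{g(\|\xi\|)\xi/\|\xi\|\}$. Let $F(0)$ be the closed ball of radius $g_0$, which is all of $H$ if $g_0=\infty$. Let $\mathrm{Sign}(\xi)=\{s\in H:|s|\le1,\ s\xi=|\xi|\text{ a.e.}\}$.

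**Definition 2.1.** A *solution* is a function $y\in X^N$ that satisfies (4), for almost every $t$, with $u_i=-\sum_ja_{ij}f_{ij}$ for some $f_{ij}=-f_{ji}\in F(\xi_{ij})+\sigma\,\mathrm{Sign}(\xi_{ij})$. Its *settling time* is
$$t^*=\inf\{T\ge0:y_1=\dots=y_N\text{ on }[0,L]\times[T,\infty)\}.$$
The system achieves *FTC* in a class of disturbances if $t^*<\infty$ for every initial condition, every disturbance in the class and every solution. It achieves *FXC* if all these settling times have a common finite bound.

We write
$$y^*=\sum_i\omega_iy_i,\qquad d^*=\sum_i\omega_id_i,\qquad\delta_i=y_i-y^*,\qquad v=\sum_i\kappa_iy_i=\sum_i\kappa_i\delta_i .$$
Averaging (4) gives
$$y^*_t=-\bar k\mathcal Ay^*-\mathcal Av+d^*.\tag{7}$$
After the settling time we have $v=0$, and hence
$$y_t^*=-\bar k\mathcal Ay^*+d^*,\qquad u_i=(k_i-\bar k)\mathcal Ay^*+d^*-d_i.\tag{8}$$

### 2.4 Solvability of MASs (4)

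**Proposition 2.1.** For every initial condition and every disturbance in $\mathcal D_m$, the system (4)–(5) has a solution.

**Proof.** Replace $F$ and $\mathrm{Sign}$ by
$$F_\epsilon(\xi)=\frac{g(r)}r\,\xi\quad\text{with }r=\max\{\|\xi\|,\epsilon\},\qquad s_\epsilon(\xi)=\frac{\xi}{\max\{|\xi|,\epsilon\}}.\tag{9}$$
These maps are Lipschitz on bounded subsets of $H$. By (1), solutions of both the regularized and the original system satisfy
$$\frac12\frac d{dt}\|y\|_\omega^2\le-k_{\min}\lambda_1\|y\|_\omega^2+D\|y\|_\omega.\tag{10}$$
So the regularized system has a global solution $y^\epsilon\in X^N$, bounded in $H^N$ uniformly in $\epsilon$.

We have $\langle F_\epsilon(\xi)+\sigma s_\epsilon(\xi),\mathcal A\xi\rangle\ge0$. Testing with $\omega_i\mathcal Ay_i^\epsilon$ therefore bounds $y_i^\epsilon$ in $L^\infty(0,T;H_0^1)$ and $\mathcal Ay_i^\epsilon$ in $L^2(0,T;H)$.

The map $F_\epsilon+\sigma s_\epsilon$ is the gradient of a nonnegative functional bounded by $\epsilon g(\epsilon)+\int_0^{\|\xi\|}g+\sigma\|\xi\|_{L^1}$. Since $g$ is integrable, $\epsilon g(\epsilon)\le1$ along some sequence $\epsilon\to0$. Along this sequence, testing with $\omega_iy^\epsilon_{i,t}$ bounds $y_{i,t}^\epsilon$ in $L^2(0,T;H)$.

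A subsequence thus converges to some $y\in X^N$, weakly in these spaces and strongly in $C([0,T];H^N)$, for every $T$. We may assume that $s_\epsilon(\xi_{ij}^\epsilon)$ converges weakly. Its limit lies in $\mathrm{Sign}(\xi_{ij})$, because $|s_\epsilon(\xi)\xi-|\xi||\le\epsilon$. By the equation, $\sum_ja_{ij}F_\epsilon(\xi^\epsilon_{ij})$ has a weak limit $h_i$. On the set of times where $\xi_{ij}\neq0$, the term $F_\epsilon(\xi_{ij}^\epsilon)$ converges locally uniformly to the element of $F(\xi_{ij})$.

If $g_0<\infty$, each $F_\epsilon(\xi_{ij}^\epsilon)$ is bounded. Any weak limit has norm at most $g_0$ almost everywhere on $\{\xi_{ij}=0\}$, so $y$ is a solution.

Let $g_0=\infty$. For each set $S$, pass to the limit in the second identity of (1) on the times at which every link leaving $S$ has $\xi_{ij}\ne0$. Now let $S$ be a component of the graph formed by the links with $\xi_{ij}(t)=0$. For almost every $t$, the residuals $h_i-\sum_{j:\xi_{ij}\ne0}a_{ij}F(\xi_{ij})$ then have zero weighted sum over $S$. They can be routed along the links with $\xi_{ij}(t)=0$, since $F(0)=H$. ∎

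We neither claim nor use uniqueness. For unbounded gains, the negative results use the following reduction.

**Proposition 2.2.** Suppose $g_0=\infty$. Choose $S$ as in Lemma 2.1 with $\kappa(S)<0$. Let $K_1<K_2$ be the $\omega$-weighted means of $k_i$ over $S$ and $S^c$. Put $a_1=b(S)/\omega(S)$ and $a_2=b(S)/\omega(S^c)$. Then $K_2-K_1=(a_1+a_2)\chi$. Moreover, each solution of the two-agent system
$$\hat y_{1,t}=-K_1\mathcal A\hat y_1-a_1f,\qquad\hat y_{2,t}=-K_2\mathcal A\hat y_2+a_2f,\qquad f\in F(\xi)+\sigma\,\mathrm{Sign}(\xi),\tag{11}$$
where $\xi=\hat y_1-\hat y_2$, gives an undisturbed solution of (4)–(5), with $y_i=\hat y_1$ on $S$ and $y_i=\hat y_2$ on $S^c$.

**Proof.** The identity follows from $K_1-\bar k=\kappa(S)/\omega(S)$ and $K_2-\bar k=-\kappa(S)/\omega(S^c)$. Put $f_{ij}=f$ for $i\in S$, $j\notin S$. The remaining inputs needed on $S$ are
$$\hat y_{1,t}+k_i\mathcal A\hat y_1+\sum_{j\notin S}a_{ij}f.$$
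By (11) their weighted sum is zero, so they can be routed inside $S$. The same holds on $S^c$. ∎

System (11) is itself of the form (4)–(5), so Proposition 2.1 applies to it.

## 3 Main results

We begin with the sufficient condition for FTC.

**Theorem 3.1.** Suppose that the disturbance class is $\mathcal D_m$ and $\gamma_->\gamma_*$, or that it is $\mathcal D_c$ and $\gamma_->0$. Then there are $\sigma_0$ and $C$, independent of the initial condition and of the disturbance in the class, such that for $\sigma\ge\sigma_0$ every solution satisfies
$$t^*\le\frac2{k_{\min}\lambda_1}\log\big(1+C\|y^0\|_\omega\big).$$

**Proof.** *Step 1: a virtual agent.* Let $y$ be a solution and let $\eta>0$. By Lemma 2.2 there is $\mu\in X$ with
$$\mu_t+\bar k\mathcal A\mu+q=-\mathcal Av,\qquad\mu(0)=y^*(0),\qquad\|q\|\le\eta,\qquad\langle q,\mu\rangle=\eta\|\mu\|.$$
By (7), the function $z=y^*-\mu$ satisfies
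$$z_t+\bar k\mathcal Az=d^*+q,\qquad z(0)=0 .$$
Thus $z$ is driven by an input of norm at most $D+\eta$, however large the actual controls are.

Put $w_i=y_i-z=\delta_i+\mu$ and $W=\|w\|_\omega$. Then $W^2=\|\delta\|_\omega^2+\|\mu\|^2$, $W(0)=\|y^0\|_\omega$, and
$$w_{i,t}=-k_i\mathcal Aw_i-(k_i-\bar k)\mathcal Az+u_i+d_i-d^*-q .$$
Let $R=\sum_{i<j}b_{ij}\|\xi_{ij}\|$. By connectivity, $c_1\|\delta\|_\omega\le R\le c_2\|\delta\|_\omega$ for some $c_1,c_2>0$. With $c_\eta=\min\{c_1,\eta\}$, this and Lemma 2.1 give
$$R+\eta\|\mu\|\ge c_\eta W,\qquad\|v\|\le\chi R.\tag{12}$$

Test the equation for $w_i$ with $\omega_iw_i$ and sum over $i$. We have $\sum_i\kappa_iw_i=v$ and
$$\sum_i\omega_i\langle d_i-d^*,w_i\rangle=\sum_i\omega_i\langle d_i,\delta_i\rangle\le DR/c_1.$$
Therefore
$$\frac12\frac{dW^2}{dt}\le-k_{\min}\|w_x\|_\omega^2-\langle v,\mathcal Az\rangle-\sum_{i<j}b_{ij}\langle f_{ij},\xi_{ij}\rangle+\frac D{c_1}R-\eta\|\mu\|.\tag{13}$$
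Here $\langle f_{ij},\xi_{ij}\rangle=g(\|\xi_{ij}\|)\|\xi_{ij}\|+\sigma\|\xi_{ij}\|_{L^1}$, read as $0$ when $\xi_{ij}=0$.

Suppose that $\tilde z$ satisfies the hypotheses of Lemma 2.3. Splitting at frequency $\Lambda$ and using (2), the bound $\|v_x\|\le k_{\max}\|w_x\|_\omega$ and Young's inequality, we obtain
$$|\langle v,\mathcal A\tilde z\rangle|\le\frac{\chi\Theta}{2\bar k}\Big(\sqrt{\log(\Lambda/\lambda_1)}+4\Big)R+k_{\min}\|w_x\|_\omega^2+\frac{C\Theta^2}\Lambda.\tag{14}$$

*Step 2: once $W$ vanishes, it remains zero.* Put $\Theta=D+\eta$ for the class $\mathcal D_m$, and $\Theta=2\eta$ for the class $\mathcal D_c$. Fix $\eta$ so that $\chi\Theta/(2\bar k)<\gamma_-$. This choice does not depend on the particular disturbance.

Fix $T>0$. For $\mathcal D_m$, let $\tilde z=z$. For $\mathcal D_c$, the set $d^*([0,T])$ is compact in $H$, so $\|(I-P_{\Lambda_0})d^*\|\le\eta$ on $[0,T]$ for some $\Lambda_0$. In this case let $\tilde z$ be the part of $z$ driven by $(I-P_{\Lambda_0})d^*+q$. In both cases, on $[0,T]$, (14) holds and $\mathcal A(z-\tilde z)$ is bounded.

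Choose $\theta>1$ and $\gamma$ with $\sqrt\theta\,\chi\Theta/(2\bar k)<\gamma<\gamma_-$. Since $\|\xi_{ij}\|\le CW$, for small $W>0$ we have
$$\sum_{i<j}b_{ij}\langle f_{ij},\xi_{ij}\rangle\ge\gamma\sqrt{\log(1/W)}\,R .$$
Take $\Lambda=\lambda_1W^{-\theta}$ in (14). By (12) and (13), almost everywhere on $[0,T]$ where $W$ is positive and small enough,
$$\begin{aligned}\frac12\frac{dW^2}{dt}&\le-\Big[\Big(\gamma-\sqrt\theta\,\frac{\chi\Theta}{2\bar k}\Big)\sqrt{\log(1/W)}-C\Big]R-\eta\|\mu\|+CW^\theta\\&\le-c_\eta W+CW^\theta\le0 .\end{aligned}$$
Hence $W$ cannot leave zero before time $T$, and $T$ is arbitrary.

*Step 3: $W$ reaches zero.* Set
$$\nu=\frac{k_{\min}\lambda_1}2,\qquad U'=\frac{c_2\chi^2(D+\eta)^2}{c_\eta\bar k^2},\qquad U=1+\frac D{c_1}+U'.$$
Choose $\epsilon>0$ with $\epsilon\sum_{i<j}b_{ij}\|(w_i-w_j)_x\|^2\le\frac{k_{\min}}2\|w_x\|_\omega^2$ for all $w$. Choose $r_0>0$ with $g\ge U$ on $(0,r_0]$. Let $\sigma_0^2=LU^3/(\epsilon r_0)$. We claim that, for $\sigma\ge\sigma_0$ and $0\ne\xi\in H_0^1$,
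$$g(\|\xi\|)\|\xi\|+\sigma\|\xi\|_{L^1}+\epsilon\|\xi_x\|^2\ge U\|\xi\|.\tag{15}$$
If (15) fails, then $r=\|\xi\|>r_0$ and
$$r^2\le\sqrt L\,\|\xi\|_{L^1}\|\xi_x\|<\sqrt L\,\frac{Ur}\sigma\sqrt{\frac{Ur}\epsilon}.$$
This gives $r<r_0$, a contradiction.

Insert (15) into (13), and use (12) together with $\chi\|\mathcal Az\|-U'\le\chi^2\|\mathcal Az\|^2/(4U')$. While $W>0$ we get
$$\dot W\le-\nu W-c_\eta+\frac{c_2\chi^2}{4U'}\|\mathcal Az\|^2 .$$
If $W>0$ on $[0,t)$, then (3), with input bound $D+\eta$, yields
$$e^{\nu t}W(t)\le W(0)-\frac{c_\eta}{2\nu}(e^{\nu t}-1).$$
So $W$ vanishes by time $\nu^{-1}\log(1+2\nu W(0)/c_\eta)$. By Step 2 it remains zero afterwards. ∎

The next theorem shows that both thresholds are sharp.

**Theorem 3.2.** Suppose that the disturbance class is $\mathcal D_m$ and $\gamma_+<\gamma_*$, or that it is $\mathcal D_c$ and $\gamma_+=0$. Then the class contains a periodic disturbance, common to all agents, such that for every $\sigma\ge0$ and every initial condition some solution has $t^*=\infty$. If $g_0<\infty$, every solution has $t^*=\infty$.

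**Proof.** For $0<s,t\le1$ let
$$\hat g(s)=\max_{s\le r\le1}g(r),\qquad\varphi(t)=1+\frac1t\int_0^t\hat g(s)\,ds.$$
For each $\gamma>\gamma_+$ we have $\hat g(s)\le\gamma\sqrt{\log(1/s)}+C$. Jensen's inequality then gives $\varphi(t)\le\gamma\sqrt{1+\log(1/t)}+C$. By Lemma 2.4(i) or (ii), the given class contains a pulse train $d$ with
$$\chi\|M_t\zeta\|-\varphi(t)\to\infty\qquad(t\downarrow0).\tag{16}$$

Take $d_i=d$ for all $i$, and suppose that a solution settles. Choose a large integer $n>t^*$ and put $z_0=y^*(n)$. By (8) and Lemma 2.4(iii), (16) also holds with $z_0$ in place of $\zeta$.

*Case $g_0<\infty$.* As $t\downarrow0$,
$$\|\mathcal Ay^*(n+t)\|=\|\mathcal Ae^{-\bar kt\mathcal A}z_0\|\ge\|M_tz_0\|\to\infty.$$
By (8), $u_i$ is essentially unbounded whenever $k_i\ne\bar k$. But during consensus $\|f_{ij}\|\le g_0+\sigma\sqrt L$. So no solution settles.

*Case $g_0=\infty$.* We construct a branch that leaves consensus at time $n$. Start system (11), regularized by (9), from $\hat y_1=\hat y_2=z_0$. Then
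$$\xi^\epsilon(t)=\big(e^{-K_1t\mathcal A}-e^{-K_2t\mathcal A}\big)z_0-\int_0^t\big(a_1e^{-K_1(t-s)\mathcal A}+a_2e^{-K_2(t-s)\mathcal A}\big)f^\epsilon(s)\,ds .$$
Let $m=a_1+a_2$. The mean value theorem gives $e^{-K_1t\lambda}-e^{-K_2t\lambda}\ge m\chi t\lambda e^{-k_{\max}t\lambda}$. Hence the first term has norm at least $m\chi t\|M_tz_0\|$.

Suppose that
$$\max\{\|\xi^\epsilon(s)\|,\epsilon\}\ge s\quad\text{for }0\le s\le t.\tag{17}$$
By (10), $\xi^\epsilon$ is uniformly bounded, so $\|f^\epsilon(s)\|\le\hat g(s)+C$ on $(0,t]$. It follows that
$$\|\xi^\epsilon(t)\|\ge mt\big(\chi\|M_tz_0\|-\varphi(t)-C\big)\ge2t,$$
provided $t\le\tau$, where $\tau\in(0,\frac12]$ does not depend on $\epsilon$. Condition (17) holds for $t\le\epsilon$, so by continuity it holds up to $t=\tau$.

Letting $\epsilon\to0$ gives a solution of (11) with $\|\xi(t)\|\ge t$ on $[0,\tau]$. Since $d=0$ on $[n,n+\tau]$, Proposition 2.2 turns it into a branch of the original solution. Proposition 2.1 continues this branch for all time.

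If the new solution settles, repeat the construction at a later integer. Either this process produces a solution that does not settle, or it continues indefinitely. In the latter case the concatenation is a solution that is out of consensus at arbitrarily large times. ∎

**Corollary 3.1.** In either disturbance class, each of the two controllers (6) achieves FTC for some $\sigma$ if and only if $\alpha<1/2$. If $\alpha\ge1/2$, there is a continuous disturbance of arbitrarily small amplitude under which no solution settles, for any $\sigma$.

**Proof.** If $\alpha<1/2$, then $\gamma_-=\infty$. If $\alpha\ge1/2$, then $g_0<\infty$ and $\gamma_+=0$. ∎

Bounded link signals therefore cannot guarantee exact consensus. We next determine how close they can come.

**Theorem 3.3.** Consider the class $\mathcal D_m$. For every $0<\varepsilon<1$ there is $U_0$ such that the following hold for $U\ge U_0$.

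(i) Let $d_i=d^\sharp$ for all $i$. Let $y\in X^N$ satisfy (4) with $u_i=-\sum_ja_{ij}f_{ij}$, where $f_{ij}=-f_{ji}$ are arbitrary signals with $\|f_{ij}(t)\|\le U$. Then
$$\limsup_{t\to\infty}\|\delta(t)\|_\omega\ge\exp\big(-(1+\varepsilon)U^2/\gamma_*^2\big).$$

(ii) Under the controller (5) with $g\equiv U$ and $\sigma=0$, every solution, for every disturbance in the class, satisfies
$$\limsup_{t\to\infty}\|\delta(t)\|_\omega\le\exp\big(-(1-\varepsilon)U^2/\gamma_*^2\big).$$

**Proof.** The constants below do not depend on $U$ or on the solution.

(i) Put
$$E=\exp\big(-(1+\varepsilon)U^2/\gamma_*^2\big),\qquad\tau=\exp\big(-(1+\tfrac\varepsilon2)U^2/\gamma_*^2\big),\qquad P=P_{1/\tau}.$$
Suppose that $\|\delta\|_\omega\le E$ on $[T,\infty)$. By (4) and (7),
$$\delta_{i,t}=-(k_i-\bar k)\mathcal Ay^*-k_i\mathcal A\delta_i+\mathcal Av+u_i .$$
Multiply by $\omega_i$ and sum over a set $S$ attaining $\chi$. Apply $P$ and average over $[n,n+\tau]$, where $n\geq T$ is an integer. By (1) and $\|P\mathcal A\|\le1/\tau$,
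$$\chi\Big\|\frac1\tau\int_n^{n+\tau}P\mathcal Ay^*\,dt\Big\|\le U+\frac{CE}\tau.\tag{18}$$

Let $z$ solve $z_t+\bar k\mathcal Az=d^\sharp$ with $z(T)=y^*(T)$. By (7), $P(y^*-z)$ is driven by $-P\mathcal Av$, which has norm at most $CE/\tau$. Hence (2) gives
$$\|P\mathcal A(y^*-z)\|\le CE\tau^{-1}\sqrt{\log(1/\tau)}.$$
Since $d^\sharp=0$ on $[n,n+\tau]$, comparison of Fourier coefficients gives
$$\Big\|\frac1\tau\int_n^{n+\tau}P\mathcal Az\,dt\Big\|\ge\|M_\tau z(n)\|.$$
For large $n$, (18) and Lemma 2.4(iii) now yield
$$\chi\|M_\tau\zeta\|\le U+C+CE\tau^{-1}\sqrt{\log(1/\tau)}=U+O(1).$$
By Lemma 2.4(i), the left side is at least $(\sqrt{1+\varepsilon/2}-o(1))U$. This is impossible for large $U$.

(ii) Use the virtual agent of Theorem 3.1, with $\eta$ so small that $(1+\eta/D)\sqrt{1-\varepsilon/2}<1$. In (14) take
$$\tilde z=z,\qquad\Theta=D+\eta,\qquad\Lambda=\lambda_1\exp\big((1-\tfrac\varepsilon2)U^2/\gamma_*^2\big).$$
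The coefficient of $R$ in (14) is then $(1+\eta/D)\sqrt{1-\varepsilon/2}\,U+O(1)$, while the control term in (13) equals $-UR$. For large $U$ we obtain
$$\frac12\frac{dW^2}{dt}\le-c_\eta W+\frac C\Lambda .$$
Thus $\limsup_{t\to\infty}W\le C/(c_\eta\Lambda)$, which implies the claim. ∎

**Remark 3.1.** Part (i) does not involve the Filippov convention, and it shows that the threshold also affects the regularized controller (9). Suppose $\gamma_+<\gamma<\gamma_*$. For a fixed initial condition and small $\epsilon$, its link signals are bounded by $\gamma\sqrt{\log(1/\epsilon)}$. Under $d^\sharp$ the disagreement then repeatedly exceeds $\epsilon^{p}$ for some fixed $p<1$, far outside the boundary layer of width $\epsilon$.

We turn to FXC. The logarithmic growth in Theorem 3.1 cannot be removed, however fast $g$ grows at zero or at infinity.

**Theorem 3.4.** For every $g$ and $\sigma$ there is $C$ such that, for each $\rho\ge1$, the undisturbed system (4)–(5) has a solution with $\|y^0\|_\omega\le\rho+2$ and
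$$t^*\ge\frac{\log\rho}{k_{\max}\lambda_1}-C .$$
In particular, no controller of the form (5) achieves FXC.

**Proof.** The constants below do not depend on $\rho$, and we may assume $t^*<\infty$.

*Case $g_0<\infty$.* Take $y_i^0=\rho\phi_1$. Let $p_i=\langle y_i,\phi_1\rangle$ and $p=\min_ip_i$. At a minimizing index $i$ we have $\langle\xi_{ij},\phi_1\rangle\le0$, so $\langle f_{ij},\phi_1\rangle\le g_0+\sigma\sqrt L$. Hence $\dot p\ge-k(t)\lambda_1p-C$ almost everywhere, with $k(t)\in[k_{\min},k_{\max}]$. This gives
$$p(t)\ge\rho e^{-k_{\max}\lambda_1t}-C.\tag{19}$$
During consensus the inputs are bounded, so (8) gives $p(t^*)\le C$. The claim follows.

*Case $g_0=\infty$.* Use (11) with $\hat y_1(0)=(\rho+2)\phi_1$ and $\hat y_2(0)=\rho\phi_1$. Let $\perp$ denote the component orthogonal to $\phi_1$. Since $\langle f,\xi^\perp\rangle\ge-\sigma\sqrt L\|\xi^\perp\|$, the weighted energy estimate for $(\hat y_1^\perp,\hat y_2^\perp)$ gives $\|\xi^\perp\|\le C$.

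Let $p_l=\langle\hat y_l,\phi_1\rangle$ and $\Gamma=p_1-p_2$. Let $t_1\le t^*$ be the first time at which $\Gamma=1$. Before $t_1$ we have $\langle f,\phi_1\rangle\ge-\sigma\sqrt L$, so (19) holds for $p_2$ on $[0,t_1]$.

Just before $t_1$ we have $1<\Gamma\le2$. Thus $1\le\|\xi\|\le C$ and $\|f\|\le C$, so
$$\dot\Gamma\ge(K_2-K_1)\lambda_1p_2-C .$$
Since $\Gamma$ reaches $1$ from above, $p_2(t_1)\le C$. The claim follows from (19) and Proposition 2.2. ∎

The obstruction is that relative states do not reveal the size of the common profile. Exchanging one more scalar per agent removes it.

**Theorem 3.5.** Suppose $\gamma_-=\infty$, as holds for (6) with $\alpha<1/2$. In (5), replace $g(\|\xi_{ij}\|)$ by
$$g(\|\xi_{ij}\|)+\|y_i\|^2+\|y_j\|^2 .$$
Then solutions exist, and for all sufficiently large $\sigma$ the system achieves FXC in the class $\mathcal D_m$.

**Proof.** Regularize the added term as in (9). It is Lipschitz on bounded sets, preserves (10), and is uniformly bounded along each trajectory. It can therefore be grouped with $d_i$ in the other estimates of Proposition 2.1, and the passage to the limit is unchanged.

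The added term only increases $\langle f_{ij},\xi_{ij}\rangle$. So Theorem 3.1 remains valid from any starting time. Since $\gamma_-=\infty$, Step 2 of its proof holds for every $\eta>0$.

Let $\{i,j\}$ be a link with the largest $\|\xi_{ij}\|$. Then $\|\xi_{ij}\|\ge cR$, and by connectivity $\|y\|_\omega\le(N+1)(\|y_i\|+\|y_j\|)$. Hence
$$\sum_{i<j}b_{ij}\langle f_{ij},\xi_{ij}\rangle\ge c\|y\|_\omega^2R .$$

Suppose that $\rho/2\le\|y\|_\omega\le\rho$ on an interval $[t_0,t_0+\ell]\subset[0,t^*)$. Start a virtual agent at $t_0$ with $\eta=\rho^{3/2}$. By Step 2, $W>0$ on this interval. From (13) and Young's inequality,
$$\frac12\frac{dW^2}{dt}\le-\Big(c\rho^2-\frac D{c_1}-\frac{C\|\mathcal Az\|^2}{\rho^2}\Big)R-\eta\|\mu\| .$$
For large $\rho$ this gives $\dot W\le-\rho^{3/2}+C\rho^{-2}\|\mathcal Az\|^2$. Using (3) with $\nu=0$, we obtain
$$0<W(t_0+\ell)\le\rho-\rho^{3/2}\ell+C\rho\,\ell .$$
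Thus $\ell\le2\rho^{-1/2}$ whenever $\rho\ge2^{j_0}$, where $j_0$ does not depend on the solution.

By (10), $\|y\|_\omega$ decreases while it is large. Enlarging $j_0$ if necessary, we conclude that within time $\sum_{j\ge j_0}2\cdot2^{-j/2}$ the solution has either settled or reached $\|y\|_\omega\le2^{j_0}$. Theorem 3.1 bounds the remaining time uniformly. ∎

## 4 Examples

We evaluate the threshold in closed form for the two graphs used in [1]. With three agents, every cut isolates one agent.

**Example 1.** Take the undirected graph with $a_{12}=a_{13}=1$ and $a_{23}=0$. Let $(k_1,k_2,k_3)=k(1-s,1,1+s)$ with $0<s<1$. The three cut ratios are $sk/2$, $0$ and $sk$, so $\gamma_*=sD/2$.

In the class $\mathcal D_m$, the gain $g(r)=\gamma\sqrt{\log(2+1/r)}$ achieves FTC for large $\sigma$ if $\gamma>sD/2$. It fails for every $\sigma$ if $\gamma<sD/2$.

The simulations in [1] use $\alpha=1/2$. By Corollary 3.1, this choice loses FTC for every $s>0$. The unavoidable error can nevertheless be very small: with link signals bounded by $U$, the optimal accuracy is $\exp(-(4+o(1))U^2/(sD)^2)$.

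**Example 2.** Take the directed graph with
$$(a_{ij})=\begin{pmatrix}0&1&1\\2&0&1\\4&2&0\end{pmatrix},\qquad\omega=\tfrac17(4,2,1),$$
and let $(k_1,k_2,k_3)=k(1,2,3)$. Then $\bar k=11k/7$. The cut ratios are $2k/7$, $k/7$ and $5k/21$, so $\gamma_*=D/11$. As in Example 1, the threshold does not depend on $k$, so uniformly slower diffusion does not lower it.

## 5 Conclusions

For heat-equation agents with unequal diffusion coefficients on a strongly connected, detail-balanced graph, robust exact consensus under (5) requires a gain that is singular at agreement. For measurable disturbances bounded in $L^2$, the critical singularity is $\gamma_*\sqrt{\log(1/r)}$, and the same constant determines the best accuracy of bounded link signals. The controllers of [1] retain FTC, for large sign gain, exactly when $\alpha<1/2$. They lose FXC, which a singular gain depending also on the state norms restores.

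We have not settled the critical case $\gamma_-=\gamma_+=\gamma_*$, the sharp constant for measurable disturbances with a pointwise bound, or the case of graphs without detailed balance.
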